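# Hard Thresholding of Smoothed Random Signals in Incoherent Tight Frames: Exact Recovery, and a Sharp Transition at High Redundancy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study iterative hard thresholding, with unit step and a fixed threshold $\tau<1$, in a deterministic tight frame of $N\ge2d$ unit vectors in $\mathbb C^d$ whose coherence is polynomially small in $N$. The signal has a random support of expected size $m$, random phases, magnitudes in $[1,\Gamma]$, and a Gaussian perturbation of inverse polylogarithmic size on its nonzero coefficients. We prove that, with high probability, the iteration recovers the signal exactly when
$$m\le(1-\eta)\frac{(\tau/\Gamma)^2\,d}{\log(N/d)+C\log\log N}.$$
For unit magnitudes, $N\le d^2$, and redundancy $N/d$ larger than every power of $\log N$, the bound is sharp, including its constant: just above it, the iteration diverges. For spikes and sines, both GENERAL IT and BLOCK IT recover such signals with order $d/\log\log d$ terms, where coherence bounds allow order $\sqrt d$.

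## 1. INTRODUCTION

Many tasks in signal processing ask for a short expansion of a signal over a redundant dictionary. The dictionary is usually dictated by the data, and so it is fixed and highly structured. One would like to know how long an expansion a simple algorithm can recover in such a dictionary.

Herrity, Gilbert and Tropp [1] posed this question for two thresholding algorithms. GENERAL IT alternates a Landweber step with hard thresholding. BLOCK IT, which comes from morphological component analysis [2], thresholds in one orthonormal basis at a time. They proved that GENERAL IT recovers zero–one signals under a coherence condition. In the Dirac–Fourier dictionary with $d=128$, the condition allows 6 terms, while their experiments recovered about 30. They also left open the convergence of BLOCK IT to the true coefficients and the choice of threshold.

Later coherence analyses [3] also stop at order $\sqrt d$ terms. Stronger guarantees for hard thresholding assume a restricted isometry [4] or a Gaussian matrix [5]. For random signals in a fixed incoherent dictionary, Basis Pursuit [6, 7] and one-step thresholding [8] are known to reach order $d/\log N$. Basis Pursuit reaches linear sparsity when the rows of a flat unitary matrix are also sampled at random [9]. Universality theorems for deterministic matrices [10, 11] describe empirical averages over a bounded number of iterations, and so do not yield exact recovery.

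We prove that GENERAL IT recovers smoothed random signals with order $d/(\log(N/d)+\log\log N)$ terms in every tight frame with $N\ge 2d$ and polynomially small coherence (Theorem 3.1). For unit magnitudes and high redundancy, with $N\le d^2$, a converse locates the phase transition (Theorem 3.2). For two bases, the recovery theorem passes to BLOCK IT (Theorem 3.3). To our knowledge, these are the first exact recovery guarantees for this iteration beyond order $d/\log N$ in general incoherent tight frames.

The difficulty is that the first iterations may select far more than $\sqrt d$ wrong atoms. That many wrong atoms can form a null vector, such as a pair of Dirac combs, which the iteration never removes. Moreover, hard thresholding is discontinuous, so Lipschitz concentration does not apply. We resample a small block of phases together with the perturbation. The atoms at risk of an error then form a weakly coupled spin system, in which the discontinuity enters only through bounded single-site variables. An argument of Bauerschmidt and Bodineau [12] shows that the errors cancel.

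Section 2 fixes the model, Section 3 contains the theorems and proofs, and Section 4 gives examples.

## 2. PRELIMINARIES

The dictionary is a $d\times N$ complex matrix $\Phi$ with unit-norm columns, called atoms. Its coherence $\mu$ is the largest modulus of an inner product between distinct atoms. We fix $\kappa>0$ and assume throughout that
$$\Phi\Phi^*=A\,\mathrm I,\qquad A=N/d\ge2,\qquad \mu\le N^{-\kappa}.\tag{1}$$
We write $\ell=\log N$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $e_j$ is a coordinate vector, and $P_X$ is the projection onto the coordinates in $X$.

### 2.1. Sparse approximation problem

We observe $s=\Phi\alpha$ and seek $\alpha$. Each index belongs to the support $\Lambda$ independently with probability $q=m/N$. Put $\rho=m/d$ and $P=P_\Lambda$. On the support,
$$\alpha_j=a_j\zeta_j+\sigma g_j,\qquad 1\le a_j\le\Gamma,\qquad \ell^{-\gamma}\le\sigma\le\ell^{-2}.\tag{2}$$
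Here $\Gamma\ge1$ and $\gamma\ge2$ are fixed, and the magnitudes $a_j$ are deterministic and otherwise arbitrary. The $\zeta_j$ are uniform on the unit circle and the $g_j$ are standard complex Gaussians. All these variables are independent of one another and of $\Lambda$. We write $a\zeta$ for the vector $(a_j\zeta_j)$.

The term $\sigma g$ is a perturbation in the sense of smoothed analysis [13]. It belongs to the signal and is recovered along with it.

### 2.2. Iterative thresholding (IT) algorithms

As in [1], $H_\theta$ keeps each entry of modulus at least $\tau=\theta/2$ and sets the others to zero. Both algorithms are deterministic and start from $c^0=0$.

**Algorithm 1 (GENERAL IT).**
$$c^t=H_\theta\big(c^{t-1}+\Phi^*(s-\Phi c^{t-1})\big).$$

**Algorithm 2 (BLOCK IT).** For two orthonormal bases $\Phi=[\Phi_1\mid\Phi_2]$,
$$c_1^t=H_\theta\big(\Phi_1^*(s-\Phi_2c_2^{t-1})\big),\qquad c_2^t=H_\theta\big(\Phi_2^*(s-\Phi_1c_1^t)\big).$$

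### 2.3. Probability inequalities

We use four standard results.

- **Hoeffding.** $\Pr(|\sum z_j\zeta_j|>y\|z\|)\le4e^{-y^2/4}$. The same holds for random signs and for $g$.
- **Matrix Chernoff** [14]. Let $S$ be a sum of independent positive semidefinite matrices of order at most $N$ and norm at most $R$, with $\|\mathbb ES\|\le M$. Then $\Pr(\|S\|\ge(1+t)M)\le Ne^{-t^2M/3R}$ for $0\le t\le1$, and $\Pr(\|S\|\ge y)\le N2^{-y/R}$ for $y\ge6M$.
- **Moment inequality** [15]. Let $f$ be a complex function of independent variables, and let $f^{(k)}$ result from resampling the $k$th. Put $V=\sum_k\mathbb E'|f-f^{(k)}|^2$, where $\mathbb E'$ averages over the resampled variable. Then $\|f-\mathbb Ef\|_{L^p}\le8\sqrt p\,\|\sqrt V\|_{L^p}$ for $p\ge2$.
- **Brascamp–Lieb** [16]. Under a density $e^{-U}$ with $\nabla^2U\succeq c\,\mathrm I$, we have $\operatorname{Var}f\le c^{-1}\mathbb E\|\nabla f\|^2$.

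The next lemma is the form of the argument of [12] that we need.

**Lemma 1.** *Let $\pi$ be a product measure on tuples $\omega=(\omega_b)$ of real vectors with $\|\omega_b\|\le R$. Let $Q$ be symmetric with $\|Q\|\le1/(8R^2)$. Under the probability measure proportional to $e^{\omega^TQ\omega/2}\pi(d\omega)$,*
$$\mathbb E\,e^{v\cdot(\omega-\mathbb E\omega)}\le e^{R^2\|v\|^2}\quad\text{for every }v.$$

*Proof.* Put $M=Q+\mathrm I/(4R^2)$, so that $0\prec M\preceq3\,\mathrm I/(8R^2)$. Replacing $Q$ by $M$ only changes the product measure $\pi$. Given $\omega$, draw $X\sim\mathcal N(M\omega,M)$. The joint law is proportional to $\exp(-X^TM^{-1}X/2+X\cdot\omega)\,\pi(d\omega)\,dX$.

Given $X$, the $\omega_b$ are independent. Their mean is $\nabla\psi(X)$ and their covariance is $\nabla^2\psi(X)\preceq R^2\mathrm I$, where $\psi(X)=\log\int e^{X\cdot\omega}d\pi$. The potential of $X$ has Hessian $M^{-1}-\nabla^2\psi\succeq R^2\mathrm I$. Brascamp–Lieb gives $\operatorname{Cov}\nabla\psi(X)\preceq R^2\mathrm I$, and hence $\operatorname{Cov}\omega\preceq2R^2\mathrm I$.

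An exponential tilt again changes only $\pi$, so this bound holds under every tilt. Integrating it twice proves the claim. ∎

## 3. MAIN RESULTS

**Theorem 3.1.** *Fix $\theta\in(0,2)$, $\eta\in(0,1)$, and $\kappa,\Gamma,\gamma$. There are constants $C_0,N_0$ with the following property. Assume (1), (2), $N\ge N_0$, and*
$$m\le(1-\eta)\Big(\frac{\theta}{2\Gamma}\Big)^2\frac{d}{\log(N/d)+C_0\log\log N}.\tag{3}$$
*Put $T_0=11\log\log N$. With probability at least $1-1/N$, the iterates of* GENERAL IT *satisfy*
$$\operatorname{supp}c^t=\Lambda,\qquad\|c^t-\alpha\|\le2^{T_0-t}\|\alpha\|\qquad\text{for all }t>T_0.$$
*If the $\zeta_j$ are instead uniform random signs, the same holds with the right side of (3) halved.*

The proof occupies Sections 3.1–3.5. Throughout, $N$ is large in terms of the fixed parameters, and implied constants depend only on those parameters. Note that (3) gives $\rho\le1/(C_0\log\ell)=o(1)$.

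### 3.1. The error recursion

The matrix $E=\Phi^*\Phi-\mathrm I$ has zero diagonal and satisfies
$$E^2=(A-2)E+(A-1)\mathrm I.\tag{4}$$
Put $u^t=E(\alpha-c^{t-1})$, so that $c^t=H_\theta(\alpha+u^t)$. Define the *defect* $\xi^t$ by
$$\alpha-c^t=-Pu^t+\xi^t.\tag{5}$$
Off $\Lambda$, the defect is $-H_\theta(u^t_b)$. On $\Lambda$, it is the part of $\alpha_b+u_b^t$ removed by thresholding. Thus it vanishes at correctly classified atoms, and always $|\xi_b^t|\le\max(1,|u_b^t|)$.

Fix $\delta>0$ with
$$\delta\le\tfrac18\min(\tau,1-\tau),\qquad(1-\delta)(\tau-4\delta)^2\ge(1-\eta)\tau^2.$$
When $\|\sigma Pg\|_\infty\le\delta$, we have $|\alpha_b|\ge1-\delta$ on $\Lambda$. In that case
$$\xi_b^t=0\quad\text{if }|u_b^t|\le4\delta,\text{ or if }b\notin\Lambda\text{ and }|u_b^t|<\tau,\tag{6}$$
and consequently $|\xi^t_b|\le\delta^{-1}(|u_b^t|-\delta)_+$.

Define the Hermitian matrices $J_0=\mathrm I$ and $J_r=E(-PE)^{r-1}$ for $r\ge1$. They satisfy $J_rPJ_{r'}=-J_{r+r'}$ for $r,r'\ge1$. Let $K_r$ be $J_r$ with its diagonal set to zero. Iterating (5) gives
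$$u^t=J_t\alpha+\sum_{i=1}^{t-1}J_{t-i}\xi^i.$$
We separate the effect of an atom on itself from the *cross-talk* $z^t$:
$$z^t=\sum_{i=1}^{t-1}K_{t-i}\xi^i,\qquad y^t=J_t\alpha+z^t,\qquad u_b^t=y_b^t+\sum_{i=1}^{t-1}J_{t-i}(b,b)\,\xi_b^i.\tag{7}$$

Put $y^0=\alpha$. Given $\Lambda$, the last equation defines Borel functions $\Xi_b^t$ with
$$\xi_b^t=\Xi_b^t(y_b^0,\dots,y_b^t).\tag{8}$$
Our goal is to prove that $\|z^t\|_\infty\le\delta$.

### 3.2. The random support

Put $r_0=\lceil(\log\ell)^2\rceil$ and $\nu=N^{-\kappa/3}$. The next lemma does not assume (3). Its use of alternating centered products comes from free probability; compare [17].

**Lemma 2.** *Let $\ell^{-4}\le\rho\le\min(A,\ell^2)$. With probability at least $1-N^{-3}$, the following hold for all $b$ and all $1\le r\le r_0$.*

*(a) The entries of $K_r$ have modulus at most $\nu$.*

*(b) $\|e_b^*J_rP\|\le\sqrt2\,(2\sqrt\rho+\rho)^r$, and $\|e_b^*J_1P\|^2\le(1+o(1))\rho$.*

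*(c) Suppose $\rho\le1/144$. The rows $e_b^*J_iP$ for $1\le i\le r$, together with $i=0$ if $b\in\Lambda$, have Gram matrix at least $\rho^{2r}\mathrm I$.*

*Proof.* Put $D=P-q\mathrm I$ and $W_r=E(DE)^{r-1}$. Let $M_r$ be the largest modulus of an entry of $W_1,\dots,W_r$, so $M_1\le N^{-\kappa}$. We first bound $M_{2r_0}$.

Put $\Theta=(P+q\mathrm I)^{1/2}$. Then $D=\Theta D'\Theta$ with $\|D'\|\le1$. Since $\mathbb E\,\Phi P\Phi^*=\rho\mathrm I$, we have $\|\Phi P\Phi^*\|\le\ell^3$ except with probability $N2^{-\ell^3}$. Outside the exceptional event, $\|\Theta E\Theta\|$ and $\|\Theta Ee_j\|$ are at most $\ell^4$. Hence $\|\Theta W_re_j\|$ and $M_r$ are at most $\ell^{4r}$.

Let $\Delta_k$ denote the change caused by switching the membership of $k$ in $\Lambda$. Then $\Delta_kW_1=0$. For $r\ge2$, the entry $\Delta_kW_r(b,j)$ is a signed sum of fewer than $2^r$ products
$$W_{i_0}(b,k)\,W_{i_1}(k,k)\cdots W_{i_n}(k,j),\qquad n\ge1,\quad i_0+\dots+i_n=r.$$
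Bounding the first factor by $M_{r-1}$ gives, outside the exceptional event,
$$\Big(\sum_k\Theta_{kk}^2\max_b|\Delta_kW_r(b,j)|^2\Big)^{1/2}\le\ell^{9r}M_{r-1}.\tag{9}$$
The left side is always at most $N^{3r}$. For $r\le2r_0$, the exceptional event therefore contributes less than $N^{-\kappa}$ to its $L^\ell$ norm.

Resampling switches $k$ with probability at most $\Theta_{kk}^2$, so (9) controls $\sqrt V$ in the moment inequality. It also controls the mean, by Cauchy–Schwarz, because
$$|\mathbb EW_r(b,j)|\le\mathbb E\sum_kq\,|E_{bk}|\,|\Delta_kW_{r-1}(k,j)|,\qquad q\sum_k|E_{bk}|^2\le\rho.$$
A maximum over $N^2$ entries costs a factor $e^2$ in $L^\ell$. We obtain
$$\|M_r\|_{L^\ell}\le\ell^{10r}\big(\|M_{r-1}\|_{L^\ell}+N^{-\kappa}\big).$$
Thus $\|M_{2r_0}\|_{L^\ell}\le N^{-\kappa+o(1)}$, and $M_{2r_0}\le N^{-\kappa/2}$ with the stated probability.

The rest is algebra. Put $\beta_1=q(A-2)$, $\beta_2=q(A-1)$ and $\beta_3=(1-q)\beta_2$, all of which lie in $[0,\rho]$. Use (4) and $D^2=(1-2q)D+q(1-q)\mathrm I$. For $r,i\ge2$ they give
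$$qW_rW_i=\beta_1W_{r+i-1}+(1-2q)\beta_2W_{r+i-2}+\beta_3\,qW_{r-1}W_{i-1},$$
$$qW_rW_1=\beta_1W_r+\beta_2W_{r-1}D,\qquad qW_1^2=\beta_1W_1+\beta_2\mathrm I.$$
Also $W_rPW_i=W_{r+i}+qW_rW_i$. Hence, for $1\le r,i\le r_0$,
$$W_rPW_i=\mathbf 1_{\{r=i\}}\beta_2\beta_3^{r-1}\mathrm I+\text{a matrix with entries at most }N^{-\kappa/2+o(1)}.\tag{10}$$

Fix $b$, and put $f_0=e_b^*P$ and $f_r=e_b^*W_rP$. These rows are mutually orthogonal up to the error in (10), and $\|f_r\|^2\le2\rho^r$. Equation (4) also gives
$$f_0EP=\mathbf 1_\Lambda(b)f_1,\qquad f_1EP=f_2+\beta_1f_1+\beta_2f_0,$$
$$f_rEP=f_{r+1}+\beta_1f_r+\beta_3f_{r-1}\quad(r\ge2).$$
So $e_b^*J_rP=\pm e_b^*(EP)^r$ is a combination of the rows $\rho^{-i/2}f_i$, $i\le r$, with coefficients of total modulus at most $(2\sqrt\rho+\rho)^r$. With (10), this proves (b). It also proves (a), since $J_1=E$ and $J_r=-J_{r-1}PW_1$ for $r\ge2$.

For (c), the Gram matrix of $f_0,\dots,f_r$, with $f_0$ omitted if $b\notin\Lambda$, is at least $\frac12(\rho/4)^r\mathrm I$. The recurrence expresses $f_i$ in the rows of (c), with coefficients of total modulus at most $3^i$. The least eigenvalue in (c) is therefore at least $(\rho/4)^r/(2(r+1)9^r)\ge\rho^{2r}$. ∎

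**Lemma 3.** *If $\ell^{-4}\le\rho\le1$, then $\|PEP\|=O(\sqrt\rho+\rho\log\ell)$ with probability at least $1-N^{-2}$. The implied constant is absolute.*

*Proof.* Put $\rho_i=2^i\rho$, and let $n=O(\log\ell)$ be the last index with $\rho_n\le\min(A,\ell^2)$. Couple supports $\Lambda=\Lambda_0\subset\dots\subset\Lambda_n$ with these parameters, so that $\Lambda_{i-1}$ keeps each element of $\Lambda_i$ independently with probability $1/2$. We may assume that Lemma 2 holds for all of them. Write $G_i=P_{\Lambda_i}EP_{\Lambda_i}$.

We have $\|G_n\|\le6\rho_n$. If $\rho_n>A/2$, this follows from $\|E\|\le A$. Otherwise $\rho_n>\ell^2/2$, and it follows from the Chernoff bound, except with probability $N2^{-3\ell^2}$.

Put $h_i=2(2\sqrt{\rho_i}+\rho_i)$ and $O_i=(|G_i|-h_i)_+$. Then $\pm G_i\preceq h_i\mathrm I+O_i$. Since $O_i\preceq h_i(G_i/h_i)^{2r_0}$, Lemma 2(b) bounds the diagonal of $O_i$ by $2h_i4^{-r_0}\le\ell^{-10}$.

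Given $\Lambda_i$, apply the Chernoff bound to $\sum_{b\in\Lambda_{i-1}}O_i^{1/2}e_be_b^*O_i^{1/2}$, with $M=(\|O_i\|+\ell^{-6})/2$ and $t=1/\ell$. Except with probability $Ne^{-\ell^2/6}$, it gives
$$\|G_{i-1}\|\le2h_i+\tfrac12(1+1/\ell)\|G_i\|.$$
Iterating, we find $\|G_0\|=O\big(\rho+\sum_{i\le n}2^{-i}h_i\big)=O(\sqrt\rho+n\rho)$. ∎

Take $C_0$ large enough that Lemma 3 gives $\|PEP\|\le1/2$.

First suppose $\rho<\ell^{-4}$. Enlarge $\Lambda$ to a random support with parameter $\ell^{-4}$. The bounds $\|PEP\|\le1/2$ and $\|e_b^*EP\|\le2\ell^{-2}$ pass to subsets, so $\|e_b^*J_tP\|\le2^{2-t}\ell^{-2}$. By Hoeffding's inequality, with the required probability, $\|\sigma Pg\|_\infty\le\delta$ and $\|J_t\alpha\|_\infty\le\delta$ for all $t\ge1$. Every defect then vanishes by induction, and the last paragraph of Section 3.5 applies with $T=0$.

From now on $\rho\ge\ell^{-4}$, and **we fix a support satisfying Lemmas 2 and 3.** Put $\lambda=5\sqrt\rho$, and let $T$ be the least integer with $\rho^T\le\ell^{-10}$. Then
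$$T\le T_0,\qquad2T\le r_0,\qquad\rho^T\ge\ell^{-14},\qquad\lambda^{T/2}\le\ell^{-2}.$$
For every $r\ge1$, the two lemmas and Cauchy–Schwarz give
$$\|e_b^*J_rP\|,\ |J_r(b,b)|\le\lambda^{\min(r,r_0)},\qquad|J_r(b,j)|\le2^{2-r}.\tag{11}$$

### 3.3. The atoms at risk

Assign the weight $w_b=1$ to $b\in\Lambda$ and $w_b=1/A$ to $b\notin\Lambda$. Write $\|v\|_w^2=\sum w_b|v_b|^2$. Call a set $X$ *tame* if
$$\|P_XK_rP_X\|\le\ell^{-16}\qquad(1\le r\le r_0).$$
Subsets of tame sets are tame, and so are singletons.

We have $\|\Phi^*y\|_w^2\le\frac52\|y\|^2$ for every $y$. If $v$ is supported on a tame set or on $\Lambda$, then $\|\Phi v\|^2\le2\|v\|^2$, and so $\|Ev\|_w\le4\|v\|$. Applying this twice and using $\|PEP\|\le1/2$ gives, for tame $X$,
$$\|PEP_X\|\le4,\qquad\|K_rP_Xv\|_w\le17\|v\|.\tag{12}$$

Call a random set $B$ *$p$-spread* if $\Pr(X\subset B)\le\prod_{b\in X}pw_b$ for every tame $X$. No independence is assumed. The next proof uses Maurey's sampling method [18].

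**Lemma 4.** *Let $p=\ell^{-h}$ with $h\ge120$ fixed, and let $B$ be $p$-spread. Except with probability $e^{-\ell^2}$, the set $B$ is tame and*
$$\|P_BK_rP_B\|\le p^{1/7}\quad(r\le r_0),\qquad\|P_BK_re_j\|\le p^{1/7}\quad(\text{all }r,j).$$

*Proof.* Fix $r\le r_0$ and $j$, and put $t_b=|K_r(b,j)|^2/\nu^2\le1$. Every tame $X\subset B$ satisfies
$$\exp\Big(\sum_{b\in X}t_b\Big)\le\sum_{X'\subset B\text{ tame}}\ \prod_{b\in X'}2t_b.$$
By (12), the right side has mean at most $\exp(578p/\nu^2)$. By Markov's inequality and a union bound, we may assume that
$$\|P_XK_re_j\|^2\le600p\quad\text{for all tame }X\subset B,\ r\le r_0,\text{ and }j.\tag{13}$$
The probability discarded is at most $r_0N\exp(-22p/\nu^2)$.

Put $\varepsilon=p^{1/7}$. Suppose the first bound of the lemma fails, and take a minimal subset $B'\subset B$ on which it fails, say for $K=K_r$. Then $|B'|\ge3$ by Lemma 2(a). A matrix of order $n$ with zero diagonal is $1/(n-2)$ times the sum of its $n$ principal submatrices of order $n-1$, padded with zeros. By minimality, all the norms on $B'$ are at most $3\varepsilon$. In particular, $B'$ is tame.

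A nonnegative vector $v$ equals $\int_0^\infty\mathbf 1_{\{v>t\}}dt$, and $\int_0^\infty|\{v>t\}|^{1/2}dt\le\sqrt{1+\ell}\,\|v\|$. Split an extremal vector into four nonnegative parts. We find $X,Y\subset B'$, of sizes $k\ge k'\ge1$, with
$$|\mathbf 1_X^*K\mathbf 1_Y|\ge\varepsilon'\sqrt{kk'},\qquad\varepsilon'=\varepsilon/(20\ell).$$
The entry bound forces $k\ge\varepsilon'/\nu$.

Put $n=\lceil\varepsilon'^2k/16\rceil$ and $n'=\lceil n/\ell\rceil$, so that $k'/n'\le16\ell/\varepsilon'^2$. Sample $j_1,\dots,j_{n'}$ independently and uniformly from $Y$, and set
$$v=\frac{\sqrt{k'}}{n'}\sum_ie_{j_i},\qquad\bar v=\mathbb Ev=\frac{\mathbf 1_Y}{\sqrt{k'}}.$$
Then $\mathbb E\|v\|^2\le1+k'/n'$, and (13) gives $\mathbb E\|P_XK(v-\bar v)\|^2\le600pk'/n'$. Some sample therefore satisfies
$$\|v\|^2\le51\ell/\varepsilon'^2,\qquad\|P_XK(v-\bar v)\|\le\varepsilon'/2.$$
For this sample, $\|P_XKv\|_1\ge\varepsilon'\sqrt k/2$ and $\|P_XKv\|\le1$. By Cauchy–Schwarz, the set
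$$U=\{b:|(Kv)_b|\ge\varepsilon'/(4\sqrt k)\}$$
contains at least $n$ points of $X$. By (12), its total weight $w(U)$ is $O(n\ell/\varepsilon'^6)$.

For a fixed $U$ of this weight, the probability that $B$ contains a tame $n$-subset of $U$ is at most
$$\frac{(p\,w(U))^n}{n!}\le\big(O(p^{1/7}\ell^7)\big)^n\le e^{-2n}.$$
For each $r,k,k'$, there are at most $N^{n'}\le Ne^n$ possible sets $U$. Since $n\ge\varepsilon'^3/(16\nu)$, a union bound proves the first assertion.

Now $B$ is tame, so (13) gives the second assertion for $r\le r_0$. For $r>r_0$, (11) and (12) give $\|P_BK_re_j\|\le\|P_BEP\|\,\|PJ_{r-1}e_j\|\le4\lambda^{r_0}\le p^{1/7}$. ∎

For an index set $I$, define the *predicted fields*
$$x^i=J_iP_{\Lambda\setminus I}(a\zeta).$$
Put $\tau_{b,i}=\tau-4\delta$ if $i=1$ and $b\notin\Lambda$, and $\tau_{b,i}=\delta$ otherwise. The atoms *at risk* are
$$B(I)=\{b:|x_b^i|>\tau_{b,i}\text{ for some }1\le i\le T\}.$$

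**Lemma 5.** *For each fixed $h$, if $C_0$ is large enough, then $B(I)$ is $\ell^{-h}$-spread for every deterministic $I$.*

*Proof.* Put $s_1^2=\rho$ and $s_i^2=\lambda^{2i}$ for $i\ge2$. Fix a tame $X$ and a time $i(b)\in[1,T]$ for each $b\in X$. Let $M$ have the rows $e_b^*J_{i(b)}P/s_{i(b)}$.

The diagonal of $MM^*$ is at most $1+o(1)$. Its off-diagonal entries are $-K_{i(b)+i(b')}(b,b')/(s_{i(b)}s_{i(b')})$. Grouping the rows by time shows that the off-diagonal part has norm at most $T\ell^{-16}/\rho^T=o(1)$. Hence $M'=MP_{I^c}\operatorname{diag}(a)/\Gamma$ satisfies $\|M'\|^2\le1+o(1)$.

A uniform phase obeys $\mathbb Ee^{2\operatorname{Re}(z\zeta_j)}\le e^{|z|^2}$. With $g'$ standard complex Gaussian in $\mathbb C^X$, we get
$$\mathbb Ee^{(1-\delta)\|M'\zeta\|^2}=\mathbb Ee^{2\sqrt{1-\delta}\operatorname{Re}\langle g',M'\zeta\rangle}\le\mathbb Ee^{(1-\delta)\|M'^*g'\|^2}\le(2/\delta)^{|X|}.$$
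Apply Markov's inequality and sum over the choices of times:
$$\Pr(X\subset B(I))\le\prod_{b\in X}\ \frac2\delta\sum_{i=1}^T\exp\Big(-\frac{(1-\delta)\tau_{b,i}^2}{\Gamma^2s_i^2}\Big).$$

For $i=1$ and $b\notin\Lambda$, the exponential is at most $A^{-1}\ell^{-C_0}$, by (3) and the choice of $\delta$. The same bound holds for $i\ge2$, because then $s_i^2=o(\rho)$. For $i=1$ and $b\in\Lambda$, it is at most $\ell^{-\delta^2C_0/2}$. So $C_0\ge2(h+1)/\delta^2$ suffices.

For random signs, use $\mathbb Ee^{2\operatorname{Re}(z\zeta_j)}\le e^{2|z|^2}$, which replaces $\Gamma^2$ by $2\Gamma^2$. This is the only step of the proof that distinguishes signs from phases. ∎

### 3.4. Cancellation of the cross-talk

For $0\le n\le T$, let $\mathcal E_n$ be the event that
$$\Big\|\sum_{i=1}^kK_{t-i}\xi^i\Big\|_\infty\le\delta\qquad\text{whenever }k\le n\text{ and }k<t\le4\ell.$$
The event $\mathcal E_0$ always holds. On $\mathcal E_{n-1}$, we have $\|z^i\|_\infty\le\delta$ for all $i\le n$.

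**Lemma 6.** *If $C_0$ is large enough, then $\Pr(\mathcal E_T^c)\le e^{-\ell^2/6}$.*

*Proof.* Choose the parameters in the following order:
$$\varepsilon_1=\ell^{-2\gamma-62},\qquad L=\lceil2\varepsilon_1^{-7}\rceil,\qquad\varepsilon_2=\varepsilon_1^7\ell^{-4}.$$
Then take $C_0$ so large that every $B(I)$ is $\varepsilon_2^7$-spread. Assign each index, uniformly and independently of everything else, to one of $L$ blocks $I_1,\dots,I_L$. Let $\mathcal G_h$ be the $\sigma$-field generated by this partition and the phases outside $I_h$.

Fix $1\le n\le T$, a time $n<t\le4\ell$, and a coordinate $j$. Put
$$F=\sum_{i=1}^n(K_{t-i}\xi^i)_j,\qquad\beta=\Pr(\mathcal E_{n-1}^c)+e^{-\ell^2/5}.$$
Steps 1–3 construct, for each $h$, a $\mathcal G_h$-measurable variable $F_h$ such that
$$\Pr\Big(|F-F_h|>\frac{\delta}{4L+4}\Big)\le\beta.\tag{14}$$

**Step 1: reduction to the atoms at risk.** Write $I=I_h$, $B=B(I)$ and $B^+=B\cup(I\cap\Lambda)$. Averaging over the partition gives, for tame $X$,
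$$\Pr(X\subset B^+)\le\prod_{b\in X}(\varepsilon_2^7+1/L)\,w_b.$$
Thus $B^+$ is $\varepsilon_1^7$-spread. By Lemma 4 and Hoeffding's inequality, the following $\mathcal G_h$-measurable conditions fail with probability at most $3e^{-\ell^2}$:
$$\|P_{B^+}K_rP_{B^+}\|\le\varepsilon_1\quad(r\le r_0),\qquad\|x^i\|_\infty\le\ell\quad(0\le i\le T),$$
$$\|P_{B^+}K_re_k\|\le\varepsilon_1,\qquad\|P_BK_re_k\|\le\varepsilon_2\qquad(\text{all }r,k).$$
Condition on $\mathcal G_h$ and assume them. The remaining randomness consists of $g$ and the phases in $I$.

Let $\mathcal A$ be the event that
$$\|\sigma J_iPg\|_\infty\le\delta\quad(0\le i\le T),\qquad\|J_iP_{I\cap\Lambda}(a\zeta)\|_\infty\le\delta\quad(1\le i\le T).$$
In the second expression, the diagonal contributes at most $\Gamma\lambda=o(1)$, and the other coefficients have norm at most $\Gamma\varepsilon_1$. Since also $\sigma\le\ell^{-2}$, the event $\mathcal A$ fails with conditional probability at most $e^{-\ell^2}$.

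On $\mathcal A\cap\mathcal E_{n-1}$, we have $\|y^i-x^i\|_\infty\le3\delta$ for $1\le i\le n$. By (6), (7) and induction, $\xi^1,\dots,\xi^n$ then vanish outside $B$.

For every outcome, define a reduced process on $B$, for $0\le i\le n$, by
$$\tilde y^i=P_BJ_i\alpha+\sum_{k=1}^{i-1}P_BK_{i-k}P_B\,\tilde\xi^k,\qquad\tilde\xi_b^i=\Xi_b^i(\tilde y_b^0,\dots,\tilde y_b^i)\quad(i\ge1).$$
Let $\tilde F$ be $F$ with $\tilde\xi$ in place of $\xi$. Let $Y$ collect the differences $\tilde y_b^i-x_b^i$ for $b\in B$ and $1\le i\le n$, together with $i=0$ when $b\in B\cap\Lambda$.

On $\mathcal A\cap\mathcal E_{n-1}$, the reduced process agrees with the true one. There $F=\tilde F$, and the event $\mathcal K=\{\|Y\|_\infty\le\Gamma+1\}$ holds.

**Step 2: the density of the reduced process.** Let $V$ have the rows $e_b^*J_iP$, indexed like $Y$. Split $\Sigma=VV^*$ as $\Sigma_0+\Sigma_1$, where $\Sigma_0$ retains the entries that pair two times at the same atom. Lemma 2(c) gives $\Sigma_0\succeq\ell^{-28}\mathrm I$. Each nonzero time block of $\Sigma_1$ is, up to sign, a submatrix of some $P_BK_rP_B$ with $r\le2T$. Hence $\|\Sigma_1\|\le(T+1)\varepsilon_1$, and
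$$\|\Sigma^{-1}\|\le2\ell^{28},\qquad\|\Sigma^{-1}-\Sigma_0^{-1}\|\le2(T+1)\ell^{56}\varepsilon_1.$$

The reduced equations can be written as $\sigma Vg=Z-Z'$, where
$$Z_b^i=Y_b^i-\mathbf 1_{I\cap\Lambda}(b)J_i(b,b)a_b\zeta_b,$$
$$Z_b'^{\,i}=\big(K_iP_{I\cap\Lambda}(a\zeta)\big)_b+\sum_{k=1}^{i-1}(K_{i-k}P_B\tilde\xi^k)_b.$$
For fixed phases, the map $Y\mapsto Z-Z'$ translates $Y^i$ by a function of $Y^0,\dots,Y^{i-1}$. It is therefore a bijection preserving Lebesgue measure, by Fubini's theorem. No continuity is needed.

Consequently, with respect to Lebesgue measure and the law of the phases in $I\cap\Lambda$, the joint density of $Y$ and those phases is proportional to
$$\exp\big(-\sigma^{-2}(Z-Z')^*\Sigma^{-1}(Z-Z')\big).\tag{15}$$

**Step 3: weak coupling.** To each $b\in B^+$, attach the vector $\omega_b=(Z_b,\tilde\xi_b,\zeta_b)$, regarded as real. The first two components are present when $b\in B$, and the third when $b\in I\cap\Lambda$. By (8), $\omega_b$ depends only on $(Y_b,\zeta_b)$.

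On $\mathcal K$, we have $|\tilde y_b^i|\le2\ell$. The last recursion in (7), together with (11), then gives $|\tilde\xi_b^i|\le4\ell$. Hence $\|\omega_b\|\le\ell^2$.

Both $\mathbf 1_{\mathcal K}$ and $\exp(-\sigma^{-2}Z^*\Sigma_0^{-1}Z)$ are products over atoms. The rest of the exponent in (15) is
$$-\sigma^{-2}\big[Z^*(\Sigma^{-1}-\Sigma_0^{-1})Z-2\operatorname{Re}Z^*\Sigma^{-1}Z'+Z'^*\Sigma^{-1}Z'\big].$$
The map $\omega\mapsto Z'$ is linear, with norm $O(T\varepsilon_1)$. So this expression is a quadratic form in $\omega$ of norm $O(T\ell^{2\gamma+56}\varepsilon_1)=o(\ell^{-4})$. Lemma 1 therefore applies, with $R=\ell^2$, to the law of $\omega$ conditioned on $\mathcal K$.

The variable $\tilde F$ is linear in $\omega$, with coefficient norm at most $\sqrt T\varepsilon_2$. Let $F_h$ be its mean under this conditional law. Applying Lemma 1 to the real and imaginary parts gives
$$\Pr\Big(|\tilde F-F_h|>\frac\delta{4L+4}\ \Big|\ \mathcal K,\mathcal G_h\Big)\le4\exp\Big(-\frac{\delta^2}{8(4L+4)^2\ell^4T\varepsilon_2^2}\Big)\le e^{-\ell^2}.$$
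Set $F_h=0$ when the conditions of Step 1 fail. Adding the failure probabilities proves (14).

**Step 4: combining the blocks.** Let $f$ and $f_h$ be the projections of $F$ and $F_h$ onto the closed unit disc. They also satisfy (14). Since $H_\theta$ is odd, $f$ is an odd function of $(\zeta,g)$, and so $\mathbb Ef=0$.

Let $\mathbb E_h$ denote expectation given the partition and the phases in $I_1,\dots,I_h$. Then $\mathbb E_0f=0$, because $f$ does not depend on the partition. Also $\mathbb E_hf_h=\mathbb E_{h-1}f_h$ and $\mathbb E_Lf_1=f_1$. Therefore
$$f=(f-f_1)-\mathbb E_L(f-f_1)+\sum_{h=1}^L\big[\mathbb E_h(f-f_h)-\mathbb E_{h-1}(f-f_h)\big].$$
By (14) and Jensen's inequality, each of these $2L+2$ terms $X$ satisfies
$$\mathbb E\Big(|X|-\frac\delta{4L+4}\Big)_+\le2\beta.$$
Summing gives $\mathbb E(|f|-\delta/2)_+\le(4L+4)\beta$, so $\Pr(|F|>\delta)\le(8L+8)\beta/\delta$.

A union bound over $j$ and $t$ now yields
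$$\Pr(\mathcal E_n^c)\le N^2\big(\Pr(\mathcal E_{n-1}^c)+e^{-\ell^2/5}\big).$$
Since $T=O(\log\ell)$, the lemma follows by induction. ∎

### 3.5. Convergence

Except with probability $e^{-\ell^2/7}$, the event $\mathcal E_T$ holds, $\|\sigma Pg\|_\infty\le\delta$, and
$$\|J_t\alpha\|_\infty\le2\Gamma\ell\,\lambda^{\min(t,r_0)}\qquad(1\le t\le4\ell).$$
The last bound follows from (11) and Hoeffding's inequality.

Put $v_i=(\|u^i\|_\infty-\delta)_+$, so that $\|\xi^i\|_\infty\le v_i/\delta$. We claim that $v_t\le\delta$, and hence $\xi^t=0$, for every $t>T$. Suppose the claim holds strictly between $T$ and $t$. Then $\mathcal E_T$ gives $\|z^i\|_\infty\le\delta$ for $i\le\min(t,4\ell)$. For $i\le\min(t,r_0)$, equation (7) yields
$$v_i\le2\Gamma\ell\lambda^i+\delta^{-1}\sum_{k<i}\lambda^{i-k}v_k,$$
and therefore
$$v_i\le2\Gamma\ell\lambda^i(1+1/\delta)^{i-1}\le2\Gamma\ell\lambda^{i/2}.$$
In particular, the first $T$ defects have entries $O(\ell)$. There are three cases.

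- If $T<t\le r_0$, then $v_t\le2\Gamma/\ell$.
- If $r_0<t\le4\ell$, then (7) and (11) give $v_t=O(T\ell\lambda^{r_0-T})=o(1)$.
- If $t>4\ell$, then the entries of $J_{t-i}$, for $0\le i\le T$, are at most $N^{-2}$. So $\|u^t\|_\infty=O(T\ell/N)$.

This proves the claim.

For $t>T$, equation (5) now reads $c^t=\alpha+Pu^t$, with $\|u^t\|_\infty\le2\delta$. Thus $\operatorname{supp}c^t=\Lambda$ and $\|c^{T+1}-\alpha\|\le\|\alpha\|/2$. Each later step multiplies the error by $-PEP$, which has norm at most $1/2$. The failure probabilities, including those for the support, total less than $1/N$. Theorem 3.1 is proved. ∎

### 3.6. Divergence

The next theorem shows that the leading constant in (3) cannot be improved.

**Theorem 3.2.** *Fix $\theta\in(0,2)$ and $\eta>0$. Assume (1) and (2), with uniform phases and all $a_j=1$. Suppose that $N\le d^2$ and*
$$(1+\eta)\frac{\theta^2d}{4\log(N/d)}\le m\le d.$$
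*With probability tending to one as $N/d\to\infty$, the iterates of* GENERAL IT *satisfy $\|s-\Phi c^t\|\to\infty$ as $t\to\infty$.*

*Proof.* Put $v=q(A-1)$, $y_j=\operatorname{Re}(EP(a\zeta))_j$ and $Z(h)=\sum_je^{hy_j}$. For $\|z\|_\infty=o(1)$, independence gives
$$\log\mathbb Ee^{\operatorname{Re}\langle z,P\zeta\rangle}=\tfrac14q\|z\|^2\big(1+O(\|z\|_\infty^2)\big).$$
By (4), $q\|Ee_j\|^2=v$, and $q|\langle Ee_j,Ee_k\rangle|\le\mu$ for $j\ne k$. For $h=O(\ell)$, it follows that
$$\mathbb EZ(h)=(1+o(1))Ne^{h^2v/4},\qquad\frac{\mathbb EZ(h)^2}{(\mathbb EZ(h))^2}\le(1+o(1))\Big(1+\frac{e^{h^2v/2}}N\Big).$$

Fix $(1+\eta)^{-1/2}<b_1<b_2<b_3<1$, and put $h_i=2b_i\sqrt{(\log A)/v}=O(\ell)$. Since $A^2\le N$, Chebyshev's inequality gives $Z(h_i)=(1+o(1))NA^{b_i^2}$ for $i=1,2,3$, with probability $1-o(1)$.

The level $\tau_1=h_1v/2$ exceeds $\tau$ by at least a positive constant. The indices with $y_j\le\tau_1$ contribute at most
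$$e^{(h_2-h_1)\tau_1}Z(h_1)=(1+o(1))A^{-(b_2-b_1)^2}Z(h_2)$$
to $Z(h_2)$. Let $n$ count the other indices. Hölder's inequality gives $Z(h_2)/2\le n^{1-h_2/h_3}Z(h_3)^{h_2/h_3}$. Hence $n\ge c\,dA^{1-b_2b_3}$ for a constant $c>0$.

With probability $1-o(1)$, we also have $|\Lambda|\le2d$, $\|s\|^2\le d\log A$ and $\|\sigma EPg\|_\infty=o(1)$. The second bound follows from $\mathbb E\|s\|^2\le2d$. For the third, the scalar Chernoff bound gives $\|PEe_j\|^2\le6$ for all $j$.

So at least $n-2d$ entries of $\Phi^*s$ survive the first thresholding. Since $\langle\Phi c^1,s\rangle=\|c^1\|^2$,
$$\|s-\Phi c^1\|\ge\frac{\tau^2(n-2d)}{\|s\|}-\|s\|\ge4\sqrt d.$$
Thresholding changes each entry by at most one, and $\|\Phi\|\sqrt N=A\sqrt d$. Therefore
$$\|s-\Phi c^{t+1}\|\ge(A-1)\|s-\Phi c^t\|-A\sqrt d.$$
For $A\ge4$, the residual thus grows by a factor of at least $A/2$ at every later step. ∎

### 3.7. Two orthonormal bases

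**Theorem 3.3.** *Let $\Phi$ be a union of two orthonormal bases, and let $\hat c^t$ be the iterates of* GENERAL IT*. For every signal, the iterates of* BLOCK IT *are*
$$c_1^t=\hat c_1^{\,2t-1},\qquad c_2^t=\hat c_2^{\,2t}.$$
*Under the hypotheses of Theorem 3.1,* BLOCK IT *therefore finds $\Lambda$ within $O(\log\log d)$ sweeps and converges geometrically to $\alpha$, with probability at least $1-1/N$.*

*Proof.* Since $\Phi_1^*\Phi_1=\Phi_2^*\Phi_2=\mathrm I$, GENERAL IT reads
$$\hat c_1^{\,t}=H_\theta\big(\Phi_1^*(s-\Phi_2\hat c_2^{\,t-1})\big),\qquad\hat c_2^{\,t}=H_\theta\big(\Phi_2^*(s-\Phi_1\hat c_1^{\,t-1})\big).$$
The identities follow by induction. ∎

## 4. EXAMPLES

**Spikes and sines.** The Dirac–Fourier dictionary has $A=2$ and $\mu=d^{-1/2}$. For each fixed $\theta\in(0,2)$, both algorithms recover signals from model (2) with $m\le c\,d/\log\log d$, with high probability. This holds in every large dimension, including square dimensions, where the dictionary has a null vector with only $2\sqrt d$ nonzero entries.

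Theorem 3.3 also explains the advantage of BLOCK IT observed in [1]. It succeeds whenever GENERAL IT does, in half as many iterations.

**Many bases.** For prime $d$, there are $d+1$ mutually unbiased bases of $\mathbb C^d$ [19]. Any $A$ of them, with $2\le A\le d$, form a tight frame with $\mu=d^{-1/2}\le N^{-1/4}$. Suppose that $\log A/\log\log d\to\infty$ and that all $a_j=1$ in (2). Theorems 3.1 and 3.2 place the transition from exact recovery to divergence at
$$m=(1+o(1))\,\frac{\theta^2d}{4\log(N/d)}.$$
Among fixed thresholds $\theta<2$, the best are therefore those closest to $2$. As $\theta\uparrow2$, the transition approaches $d/\log(N/d)$. This is the leading-order value, at high redundancy, of the transition computed for complex $\ell_1$ recovery with Gaussian matrices [20].

## 5. CONCLUSION

For smoothed random signals in tight frames satisfying (1), plain hard thresholding corrects its early errors and converges to the true coefficients far beyond the coherence bound. For unit magnitudes, superpolylogarithmic redundancy and $N\le d^2$, its phase transition depends on the dictionary only through $N$ and $d$, to leading order.

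The analysis has three limitations. At bounded redundancy, it falls short of linear sparsity by a factor $\log\log d$. It needs random signs or phases, and it needs the Gaussian perturbation to obtain the density (15), so it does not cover the exact zero–one signals of [1]. Finally, it is asymptotic and makes no numerical prediction at $d=128$.

## 6. REFERENCES

[1] K. K. Herrity, A. C. Gilbert, and J. A. Tropp, "Sparse approximation via iterative thresholding," in *Proc. IEEE ICASSP*, 2006.

[2] J.-L. Starck, Y. Moudden, J. Bobin, M. Elad, and D. L. Donoho, "Morphological component analysis," in *Proc. SPIE*, vol. 5914, 2005.

[3] A. Maleki, "Coherence analysis of iterative thresholding algorithms," arXiv:0904.1193, 2009.

[4] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

[5] C. Cartis and A. Thompson, "A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing," arXiv:1309.5406, 2013.

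[6] E. J. Candès and J. Romberg, "Quantitative robust uncertainty principles and optimally sparse decompositions," *Found. Comput. Math.*, vol. 6, 2006.

[7] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, 2008.

[8] K. Schnass and P. Vandergheynst, "Average performance analysis for thresholding," *IEEE Signal Process. Lett.*, vol. 14, 2007.

[9] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A linear sparsity guarantee on random supports for subsampled unitary matrices," arXiv:2612.01557, 2026.

[10] R. Dudeja, S. Sen, and Y. M. Lu, "Spectral universality of regularized linear regression with nearly deterministic sensing matrices," arXiv:2208.02753, 2022.

[11] N. Gorini, C. Jones, D. Kunisky, and L. Pesenti, "Universality of first-order methods on random and deterministic matrices," arXiv:2604.11729, 2026.

[12] R. Bauerschmidt and T. Bodineau, "A very simple proof of the LSI for high temperature spin systems," *J. Funct. Anal.*, vol. 276, 2019.

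[13] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[14] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[15] S. Boucheron, O. Bousquet, G. Lugosi, and P. Massart, "Moment inequalities for functions of independent random variables," *Ann. Probab.*, vol. 33, 2005.

[16] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems," *J. Funct. Anal.*, vol. 22, 1976.

[17] G. W. Anderson and B. Farrell, "Asymptotically liberating sequences of random unitary matrices," *Adv. Math.*, vol. 255, 2014.

[18] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–81.

[19] W. K. Wootters and B. D. Fields, "Optimal state-determination by mutually unbiased measurements," *Ann. Physics*, vol. 191, 1989.

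[20] A. Maleki, L. Anitori, Z. Yang, and R. G. Baraniuk, "Asymptotic analysis of complex LASSO via complex approximate message passing (CAMP)," *IEEE Trans. Inform. Theory*, vol. 59, 2013.
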